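\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\sqn}[1]{\left\| #1 \right\|^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\algn}[1]{\textsf{#1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{SKALD: Only the Flat Directions Pay for the\\ Condition Number in Distributed Optimization}}
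\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TAMUNA and related algorithms compress locally trained models, whereas most communication-efficient methods compress gradients. We ask whether models can be provably cheaper to communicate, and show that they can. Let the local functions be $L$-smooth on $\Rd$, and let $L/\kappa_j$ bound from below the $j$-th smallest eigenvalue of their Hessians, so that $\kappa=\kappa_1$ is the condition number. The functions need not be quadratic, and the eigenvectors are unknown and may vary with the client and the point. Our algorithm SKALD converges linearly while exchanging $\tO(\sum_j\sqrt{\kappa_j})$ reals per client, uplink and downlink together, in place of $\tO(d\sqrt{\kappa})$. If all but $r$ directions are well conditioned, its total communication with $n$ clients and downlink weight $\alpha$ is $\tO(d+\sqrt{\kappa}+r\sqrt{\kappa/n}+\alpha r\sqrt{\kappa})$. This is the best known bound, with $r$ replacing $d$ wherever $d$ multiplies $\sqrt{\kappa}$. SKALD supports partial participation, and its uplink bound is never worse than that of TAMUNA, up to logarithms. On an explicit problem it communicates $\tO(d)$ reals, while methods based on random coordinate masks need $\Omega(d^{3/2})$.
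\end{abstract}

\section{Introduction}

In federated learning, many clients fit one model to data that never leaves their devices, and the cost of training is dominated by their exchanges with a server. \textbf{Local training (LT)} makes these exchanges rarer, \textbf{communication compression (CC)} makes them shorter, and \textbf{partial participation (PP)} lets them proceed when most clients are offline. The algorithm \algn{TAMUNA} of Condat, Agarsk\'y, Malinovsky and Richt\'arik \cite{tamuna} accommodates all three.

An unusual feature of \algn{TAMUNA}, inherited from \algn{CompressedScaffnew} \cite{cs}, is the object that it compresses. A client sends a few coordinates of its \emph{model}, and a mask ensures that every coordinate is reported by the same number of clients. In \cite{tamuna}, this choice is explained as a constraint imposed by LT. The known bounds do not show it to be an advantage: under full participation, they are matched by \algn{ADIANA} \cite{adiana,he}, which compresses gradient differences and does no LT. This suggests a question.
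\begin{center}
\emph{Is there a structure that makes trained models cheap to communicate, and how cheap?}
\end{center}

We show that one such structure is a small number of \textbf{flat directions}, meaning directions of low curvature. Training contracts a local model in all the other directions, so that the clients can disagree strongly only along the flat ones. Our algorithm \algn{SKALD} (SKetched, Accelerated, Local, Dyadic) exploits this without ever identifying these directions. It charges each eigenvalue the square root of \emph{its own} condition number.

We first specify the problem and the cost model.

\subsection{Formalism}

A server and $n\geq 2$ clients seek the minimizer $x^\star\in\Rd$ of
\begin{equation}
f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x),\label{eqpb}
\end{equation}
where only client $i\in[n]\eqdef\{1,\ldots,n\}$ knows $f_i$. The $f_i$ are twice continuously differentiable. We are given numbers $0<\lambda_1\leq\cdots\leq\lambda_d\leq L$ such that, for every $i\in[n]$, $x\in\Rd$ and $j\in[d]$,
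\begin{equation}
\text{the $j$-th smallest eigenvalue of }\nabla^2f_i(x)\text{ lies in }[\lambda_j,L].\label{eqass}
\end{equation}
We set $\mu\eqdef\lambda_1$, $\kappa_j\eqdef L/\lambda_j$ and $\kappa\eqdef\kappa_1$. The usual class of $L$-smooth, $\mu$-strongly convex functions corresponds to $\lambda_j\equiv\mu$. Condition \eqref{eqass} says nothing about eigenvectors, and it imposes no similarity between the clients.

Our bounds involve the quantities
\begin{equation}
\bar\kappa\eqdef\frac1d\sum_{j=1}^d\kappa_j,\qquad
\cS\eqdef\sum_{j=1}^d\sqrt{\kappa_j},\qquad
\cU\eqdef\min_{r\in\{0,\ldots,d\}}\Bigg(\sqrt{\frac{rd\bar\kappa}{n}}+\sum_{j>r}\sqrt{\kappa_j}\Bigg).\label{eqSU}
\end{equation}
The Cauchy--Schwarz inequality and the choices $r=0$ and $r=d$ give
\begin{equation}
\max(d,\sqrt{\kappa})\leq\cS\leq d\sqrt{\bar\kappa}\leq d\sqrt{\kappa},\qquad
\sqrt{\kappa/n}\leq\cU\leq\min\Big(\cS,\,d\sqrt{\bar\kappa/n}\Big).\label{eqcomp}
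\end{equation}

\subsection{The Communication Model}

We adopt the model of \cite{tamuna}. In every round, an independent, uniformly random cohort of $c$ clients is active, and the other clients neither compute nor communicate. The uplink cost of a round is the largest number of reals sent by one client, and its downlink cost is the largest number received by one client. UpCom and DownCom are the expected sums of these costs over the rounds, and
\begin{equation*}
\text{TotalCom}\eqdef\text{UpCom}+\alpha\cdot\text{DownCom},\qquad\alpha\in[0,1].
\end{equation*}
Masks and sketches are generated from shared randomness. The notation $\tO$ hides one logarithm of the accuracy and a factor $\mathcal{O}\big(\log^2(2\kappa)\log^2(2n)\big)$.

\section{Related Work}

\subsection{Bounds in Terms of $d$ and $\kappa$}

\algn{Scaffnew} \cite{proxskip} showed that LT reduces the number of rounds to $\tO(\sqrt{\kappa})$. \algn{CompressedScaffnew} \cite{cs} added masks, \algn{TAMUNA} \cite{tamuna} added PP, and \algn{LoCoDL} \cite{locodl} allowed general unbiased compressors. \algn{ADIANA} is optimal for worst-case independent unbiased compressors \cite{adiana,he}. When the downlink counts fully, \algn{2Direction} \cite{twodir} and \algn{BiCoLoR} \cite{bicolor} reach TotalCom $\tO(d\sqrt{\kappa})$, the same as without compression; see \cite[Section 5]{bicolor} for a discussion of this barrier. None of these guarantees improves when $\lambda_2,\ldots,\lambda_d$ increase.

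\subsection{Compression that Uses the Spectrum}

Gradient compression is known to benefit from a small number of \emph{large} eigenvalues. Safaryan et al.\ \cite{safaryan} use smoothness matrices known to the server. The closest work to ours is \algn{CORE} \cite{core}, which sketches gradients with shared Gaussian vectors. It reports the complexity $\tO(\tr(A)/\mu)$ when $\nabla^2f\preceq A$, and $\tO\big(\tr((\nabla^2f)^{1/2})/\sqrt{\mu}\big)$ for least squares. See also \cite{omiya} for accelerated subspace methods. We use the same sketch as \algn{CORE}, but our regime is the opposite one: when most eigenvalues are of order $L$, the two bounds just quoted are of order $d\kappa$ and $d\sqrt{\kappa}$.

Acceleration of the dual problem is classical \cite{scaman}, and sums of square roots arise in accelerated coordinate descent \cite{nuacdm,neststich}. If all the Hessians dominate one matrix $M$, combining the two costs $\tO\big(\sum_j\sqrt{L(M^{-1})_{jj}}\big)$. This is $\tO(d\sqrt{\bar\kappa})$ when $M^{-1}$ has a constant diagonal. It can exceed $\cS$ by a factor of order $\sqrt d$, and it does not decrease with $n$. Transmitting a preconditioner \cite{alimisis} weakens the dependence on $\kappa$, at a cost quadratic in $d$.

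\subsection{Origin of the Tools}

The idea that a few flat local modes deserve a separate global treatment is familiar from domain decomposition \cite{feti}. Our message schedule is the dyadic decomposition of prefix sums \cite{fenwick}, whose noisy version is the binary mechanism of differential privacy \cite{dwork,chan}. Weighted sums of convexity inequalities between distant iterates are standard in performance estimation \cite{drori}, and appear with a dyadic pattern in \cite{silver}. We also use a Gaussian decoupling argument \cite{arcones}, which we reproduce.

\begin{table}[t]
\centering
\caption{Complexities up to logarithmic factors. The last row of each block assumes $\kappa_{r+1}=\mathcal{O}(1)$. For \algn{ADIANA}, we use \texttt{rand}-$k$ with $d/k\approx\min(\sqrt n,\sqrt\kappa,d)$.\label{tab}\medskip}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Algorithm&TotalCom under full participation\\
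\hline
\algn{Scaffnew}, \algn{2Direction}, \algn{BiCoLoR}&$d\sqrt{\kappa}$\quad(for $\alpha=1$)\\
\algn{TAMUNA}&$d+\sqrt{d\kappa}+d\sqrt{\kappa/n}+\sqrt{\alpha}\,d\sqrt{\kappa}$\\
\algn{ADIANA}&$d+\sqrt{\kappa}+d\sqrt{\kappa/n}+\alpha d\sqrt{\kappa}$\\
\algn{SKALD}&$d+\sqrt{\kappa}+\cU+\alpha\cS$\\
\algn{SKALD}, $r$ flat directions&$d+\sqrt{\kappa}+r\sqrt{\kappa/n}+\alpha r\sqrt{\kappa}$\\
\hline
Algorithm&UpCom with cohorts of size $c$\\
\hline
\algn{TAMUNA}&$dn/c+\sqrt{d\kappa n/c}+d\sqrt{n\kappa}/c$\\
\algn{SKALD}&$dn/c+\sqrt{\kappa}+n\,\cU/c$\\
\algn{SKALD}, $r$ flat directions&$dn/c+\sqrt{\kappa}+r\sqrt{n\kappa}/c$\\
\hline
\end{tabular}
\end{table}

\section{Challenges and Contributions}

Table~\ref{tab} summarizes our results. We describe informally the three obstacles behind them.

\subsection{Large Errors that Do Little Harm}

A client with control variate $h_i$ trains its model toward the minimizer of $f_i-\langle h_i,\cdot\rangle$. An error in $h_i$ therefore reaches the model through the \emph{inverse} Hessian. A sketch with $m\ll d$ rows has relative variance about $d/m$, but its error is spread evenly over all directions, and only the part along the flat ones matters. The relevant dimension at curvature $\rho>0$ is
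\begin{equation}
D(\rho)\eqdef\sum_{j=1}^d\frac{\rho}{\rho+\lambda_j}\leq\rho\Lambda,\qquad\text{where }\Lambda\eqdef\sum_{j=1}^d\frac1{\lambda_j}.\label{eqD}
\end{equation}
The difficulty is that the flat directions move in response to the error, and differ between clients. We handle the first point by bounding the worst possible response, through a convex conjugate. For the second, a trace inequality (Lemma~\ref{lemtr}) shows that the $n$ clients together have effective dimension at most $2D(\rho)$, rather than $nD(\rho)$.

\subsection{One Time Scale per Curvature}

Acceleration gives every message a long life in the momentum, whereas a short sketch is only accurate enough to be used briefly. In \algn{SKALD}, a message that summarizes $2^k$ iterations is used during the next $2^k$ iterations only. It is then superseded by a longer sketch of a longer block. A sketch of about $D(4^k\mu)$ rows suffices at this scale, and summing the lengths over all scales gives $\cS$.

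\subsection{Masks without the Zero-Sum Invariant}

\algn{TAMUNA} keeps $\sum_ih_i=0$ by updating $h_i$ only where client $i$ has spoken. We apply a mask with $s$ ones per row to the sketched models, but let every client use every row. This breaks the invariant. We allow the violation to accumulate during an epoch, choose $s$ at each scale so that it stays harmless, and remove it with one uncompressed average. This is the source of the factor $1/\sqrt n$ in $\cU$.

\section{Proposed Algorithm \algn{SKALD}}

Bold letters denote elements $\bx=(x_i)_{i=1}^n$ of $\mathcal{X}\eqdef(\Rd)^n$. The orthogonal projector $P$ replaces every $x_i$ by $\frac1n\sum_lx_l$, and $W\eqdef\mathrm{Id}-P$. The communication primitive, Algorithm~\ref{algex}, gives the clients an unbiased estimate $\bz$ of their disagreement $W\by$.

\begin{algorithm}[t]
\caption{$\algn{Exchange}(\by;m,s,N)$, for $1\leq s\leq N\leq n$}\label{algex}
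\begin{algorithmic}[1]
\STATE draw independent vectors $g_1,\ldots,g_m\sim\mathcal{N}(0,I_d)$
\STATE let $\Omega$ be a uniformly random set of $N$ clients
\STATE given $\Omega$, let $\Omega_1,\ldots,\Omega_m$ be independent uniformly random subsets of $\Omega$ of size $s$ (the mask)
\STATE UpCom: client $i$ sends $\langle g_l,y_i\rangle$ for every $l$ such that $i\in\Omega_l$
\STATE DownCom: the server posts $\sigma_l\eqdef\frac1s\sum_{i\in\Omega_l}\langle g_l,y_i\rangle$ for every $l\in[m]$
\STATE every client $i\in[n]$ obtains $z_i\eqdef\frac1m\sum_{l=1}^m\big(\langle g_l,y_i\rangle-\sigma_l\big)g_l$
\end{algorithmic}
\end{algorithm}

\paragraph{Parameters.} Let $K\geq2$ be the smallest integer with $4^K\geq6\kappa$. An epoch has $R\eqdef2^K$ iterations. We set
\begin{equation*}
\gamma\eqdef\frac{\mu}{12},\quad\theta\eqdef\frac1{4K},\quad B\eqdef2100K^2,\quad\gamma_0\eqdef5\gamma,\quad\gamma_k\eqdef\Big(2-\frac kK\Big)\gamma\quad(1\leq k<K).
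\end{equation*}
For each level $k\in\{0,\ldots,K-1\}$, we set $\rho_k\eqdef4^{k+1}\gamma=4^k\mu/3$ and
\begin{equation}
m_k\eqdef\lceil BD(\rho_k)\rceil,\quad
s_k\eqdef\min\left(n,\left\lceil\frac{\rho_k\Lambda}{D(\rho_k)}\right\rceil\right),\quad
N_k\eqdef\min\big(n,\max(c,4^kB)\big).\label{eqpar}
\end{equation}
Since $\rho\Lambda\leq(1+\rho/\mu)D(\rho)$, we have $s_k\leq N_k$.

\paragraph{Dyadic blocks.} For $1\leq\tau<R$, let $2^{k(\tau)}$ be the largest power of two dividing $\tau$. We define the adjacent blocks
\begin{equation*}
I_\tau\eqdef\{\tau-2^{k(\tau)}+1,\ldots,\tau\},\qquad J_\tau\eqdef\{\tau+1,\ldots,\tau+2^{k(\tau)}\},
\end{equation*}
and set $\theta_\tau\eqdef\theta$. The message sent at time $\tau$ describes $I_\tau$ and is used during $J_\tau$. We also set $J_0\eqdef[R]$ and $\theta_0\eqdef\frac14$. For $0\leq\tau<t\leq R$, we define
\begin{equation}
w_{\tau,t}\eqdef\begin{cases}\theta_\tau/|J_\tau|&\text{if }t\in J_\tau,\\0&\text{otherwise},\end{cases}\qquad
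a_t\eqdef1-\sum_{\tau<t}\,\sum_{t'\geq t}w_{\tau,t'},\qquad
b_t\eqdef a_t+\sum_{\tau<t}w_{\tau,t}.\label{eqw}
\end{equation}
Only indices $\tau$ with $t\in J_\tau$ contribute to the double sum. Besides $\tau=0$, there is at most one of them per level. Hence $\frac12\leq a_t\leq b_t\leq1$.

\begin{algorithm}[t]
\caption{\algn{SKALD}}\label{algmain}
\begin{algorithmic}[1]
\STATE \textbf{input:} local tolerance $\delta>0$; control variates $\bh^{(0)}$ with $\sum_ih_i^{(0)}=0$
\FOR{$q=0,1,\ldots$ (epochs)}
\STATE $\bh^0\eqdef\bh^{(q)}$
\FOR{$t=1,\ldots,R$}
\STATE $\bv^t\eqdef-\sum_{\tau\geq1:\,t\in J_\tau}\gamma_{k(\tau)}\bz^\tau$ (momentum)
\STATE $\bh^t\eqdef\frac1{b_t}\big(a_t\bh^{t-1}+\sum_{\tau<t}w_{\tau,t}\bh^\tau+\bv^t\big)$
\STATE LT: client $i$ repeats $x_i\leftarrow x_i-\frac1L\big(\nabla f_i(x_i)-h_i^t\big)$ until $\|\nabla f_i(x_i)-h_i^t\|^2\leq2\mu\delta/n$, and calls the result $x_i^t$
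\STATE if $t<R$: $\by^t\eqdef\sum_{t'\in I_t}\bx^{t'}$ and $\bz^t\eqdef\algn{Exchange}(\by^t;m_{k(t)},s_{k(t)},N_{k(t)})$, with fresh randomness
\ENDFOR
\STATE every client sends $h_i^R$, and the server posts their average
\STATE $\bh^{(q+1)}\eqdef\frac12\big(\bh^0+W\bh^R\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Partial participation.} \algn{SKALD} is given in Algorithm~\ref{algmain}. Steps 5--7 require no communication. If $c=n$, an exchange takes one round. If $c<n$, it lasts until $N$ distinct clients have been active. The first $N$ of them, with ties broken at random, form $\Omega$. The mask is drawn in advance on the ranks $1,\ldots,N$, so that a client can upload as soon as it arrives and learns its rank. Likewise, step 10 lasts until every client has been active. An idle client does nothing. When it returns, it downloads the posts it has missed and performs the corresponding iterations. This implementation produces iterates with exactly the law described in Algorithms~\ref{algex} and~\ref{algmain}.

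\medskip
Let $F(\bx)\eqdef\sum_if_i(x_i)$, let $\Phi$ be its convex conjugate, and let $\bx^\star\eqdef(x^\star)_{i=1}^n$. We define the Fenchel--Young gap and the Lyapunov function by
\begin{equation}
\Gamma(\bx,\bh)\eqdef F(\bx)+\Phi(\bh)-\langle\bh,\bx\rangle\geq0,\qquad\Psi(\bh)\eqdef\Gamma(\bx^\star,\bh).\label{eqgap}
\end{equation}
Thus, $\Gamma(\bx,\bh)$ is the total suboptimality of $\bx$ in the local problems defined by $\bh$. By strong convexity, step 7 guarantees $\Gamma(\bx^t,\bh^t)\leq\delta$.

\begin{theorem}[linear convergence]\label{th1}
Under \eqref{eqass}, \algn{SKALD} satisfies, for every $q\geq0$,
\begin{equation}
\E\,\Psi(\bh^{(q)})\leq\Big(\frac{15}{16}\Big)^q\Psi(\bh^{(0)})+10R\delta.\label{eqrate}
\end{equation}
Moreover, the models $\bx$ obtained by applying step 7 to $\bh^{(q)}$ satisfy $\|\bx-\bx^\star\|^2\leq\frac4\mu\big(\Psi(\bh^{(q)})+\delta\big)$.
\end{theorem}

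The proof is in Appendix~\ref{appA}. Its main step is an energy balance with two negative terms for every message. The weights $w_{\tau,t}$ provide a Fenchel--Young gap on the block $J_\tau$, and the slow decrease of $\gamma_k$ provides the squared disagreements on $I_\tau$ and $J_\tau$. These terms absorb the error of the message, however the later iterates react to it.

\begin{remark}[local work]
The proof uses step 7 only through the inequality $\Gamma(\bx^t,\bh^t)\leq\delta$, so any local solver can be substituted, including an accelerated one. No Hessian is ever evaluated, and the $\lambda_j$ with $j\geq2$ serve only to set $m_k$ and $s_k$. Local computation is not included in our complexities.
\end{remark}

\subsection{Round and Communication Complexities}

We say that $\epsilon$-accuracy is reached when $\E\,\Psi(\bh^{(q)})\leq\epsilon$. With $\delta=\epsilon/(20R)$, this takes $\mathcal{O}\big(\log(2+\Psi(\bh^{(0)})/\epsilon)\big)$ epochs. One more uncompressed average delivers the model to the server.

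\begin{theorem}[spectral communication complexity]\label{th2}
Under \eqref{eqass}, for every cohort size $c\in[n]$, \algn{SKALD} reaches $\epsilon$-accuracy in $\tO\big(\sqrt{\kappa}+\frac{\sqrt{n\kappa}}c+\frac nc\big)$ expected rounds, with
\begin{equation}
\boxed{\ \mathrm{UpCom}=\tO\Big(\sqrt{\kappa}+\frac nc\,(d+\cU)\Big),\qquad\mathrm{DownCom}=\tO\Big(\frac nc\,\cS\Big).\ }\label{eqmain}
\end{equation}
In particular, if $c=n$, then $\mathrm{TotalCom}=\tO(d+\sqrt{\kappa}+\cU+\alpha\cS)$, which is $\tO\big(\sum_j\sqrt{\kappa_j}\big)$ for every $\alpha\in[0,1]$.
\end{theorem}

The theorem and the following three consequences are proved in Appendix~\ref{appB}.

\begin{corollary}[average condition number]\label{cor1}
For every spectrum, $\mathrm{UpCom}=\tO\big(\sqrt{\kappa}+\frac{dn}c+\frac{d\sqrt{n\bar\kappa}}c\big)$. If $c=n$, then $\mathrm{TotalCom}=\tO\big(d+\sqrt{\kappa}+d\sqrt{\bar\kappa/n}+\alpha d\sqrt{\bar\kappa}\big)$.
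\end{corollary}

Since $\bar\kappa\leq\kappa$, \algn{SKALD} is never worse than the other entries of Table~\ref{tab}, up to logarithms.

\begin{corollary}[few flat directions]\label{cor2}
If $\kappa_{r+1}=\mathcal{O}(1)$, then
\begin{equation*}
\mathrm{UpCom}=\tO\Big(\sqrt{\kappa}+\frac{dn}c+\frac{r\sqrt{n\kappa}}c\Big),\qquad\mathrm{DownCom}=\tO\Big(\frac nc\big(d+r\sqrt{\kappa}\big)\Big).
\end{equation*}
\end{corollary}

A gap in the spectrum is not needed for a large gain.

\begin{corollary}[power laws]\label{cor3}
If $\lambda_j=\Theta\big(L(j/d)^a\big)$ for some $a>0$, then $\cS=\mathcal{O}\big((d+\sqrt{\kappa})\log(2d)\big)$. Under full participation, the product $d\sqrt{\kappa}$ is thus replaced by the sum $d+\sqrt{\kappa}$, up to logarithms, for every $n$ and $\alpha$.
\end{corollary}

For example, let $f_i$ be any convex, $1$-smooth, twice continuously differentiable loss plus the roughness penalty $\frac12\langle O_ix,TO_ix\rangle$. Here $T$ is the tridiagonal matrix with entries $(-1,2,-1)$, and $O_i$ is an orthogonal matrix private to client $i$. The eigenvalues of $T$ are $4\sin^2\frac{\pi j}{2(d+1)}\geq(j/d)^2$, so \eqref{eqass} holds with $\lambda_j=(j/d)^2$ and $L=5$. For $\alpha=1$ and $c=n$, the earlier bounds in Table~\ref{tab} are of order $d^2$. \algn{SKALD} needs $\tO(d)$ reals, which is within logarithmic factors of a single uncompressed round.

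\section{A Separation from Coordinate Masks}

The gain cannot be obtained by a better analysis of the sparsified methods in Table~\ref{tab}. We call an algorithm a \emph{coordinate method} if it obeys the following rules.
\begin{itemize}
\item All vectors start at zero. Every machine may form linear combinations of its vectors and multiply them by diagonal matrices. Client $i$ may also apply $\nabla f_i$, its inverse, and proximity operators of $f_i$, any number of times.
\item In each round, each client uploads the entries of some of its vectors on a set of coordinates. The size $k$ of this set is determined by the past. Given the past, the set contains each coordinate with probability $k/d$.
\item The server may send any of its vectors to the clients for free, and outputs one of them.
\end{itemize}
This covers \algn{TAMUNA}, and the other earlier methods of Table~\ref{tab} with \texttt{rand}-$k$ or no compression.

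\begin{proposition}[separation]\label{prop}
Let $n=c=2$, $\kappa\geq65$, and $d>r\eqdef2\lfloor\sqrt{\kappa-1}/8\rfloor$. There are quadratics satisfying \eqref{eqass} with $\kappa_{r+1}=1$ on which every coordinate method whose output $\hat x$ satisfies $\E\|\hat x-x^\star\|^2\leq\frac1{16}\|x^\star\|^2$ has $\mathrm{UpCom}\geq rd/4$. \algn{SKALD} reaches this accuracy with $\mathrm{TotalCom}=\tO(d+\kappa)$.
\end{proposition}

For $\kappa=d$, the two costs are $\Omega(d^{3/2})$ and $\tO(d)$. The lower bound is the usual chain argument \cite{arjevani,he}, written out in Appendix~\ref{appC}. What is new is that such an instance can be solved with so little communication.

\section{Conclusion}

Compressing trained models makes communication depend on the inverse Hessian. Under full participation, the cost in both directions is at most $\sum_j\sqrt{\kappa_j}$, up to logarithms, for nonquadratic functions with unknown and moving eigenvectors. Masks reduce the uplink further.

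The result has limits. Our constants are large and not optimized, and we report no experiments. When most directions are flat, $\cS$ is of order $d\sqrt{\kappa}$ and the spectrum brings no gain. We do not prove that $\cS$ is optimal among all protocols, and we do not know whether $\cU$ can be replaced by $\cS/\sqrt n$ for every spectrum. Finally, under PP our downlink bound grows like $n/c$, whereas the corresponding term for \algn{TAMUNA} grows like $\sqrt{n/c}$, so neither TotalCom bound dominates the other when $\alpha>0$ and $c\ll n$.

\begin{thebibliography}{99}\small
\bibitem{alimisis} F.~Alimisis, P.~Davies, D.~Alistarh. Communication-efficient distributed optimization with quantized preconditioners. arXiv:2102.07214, 2021.
\bibitem{nuacdm} Z.~Allen-Zhu, Z.~Qu, P.~Richt\'arik, Y.~Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.
\bibitem{silver} J.~Altschuler, P.~Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. Preprint, 2023.
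\bibitem{arcones} M.~Arcones, E.~Gin\'e. On decoupling, series expansions, and tail behavior of chaos processes. \emph{J. Theoret. Probab.}, 1993.
\bibitem{arjevani} Y.~Arjevani, O.~Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.
\bibitem{chan} T.-H.~H.~Chan, E.~Shi, D.~Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 2011.
\bibitem{tamuna} L.~Condat, I.~Agarsk\'y, G.~Malinovsky, P.~Richt\'arik. TAMUNA: Doubly accelerated distributed optimization under partial participation. arXiv:2302.09832, 2023.
\bibitem{cs} L.~Condat, I.~Agarsk\'y, P.~Richt\'arik. Provably doubly accelerated federated learning: The first theoretically successful combination of local training and communication compression. Preprint, 2022.
\bibitem{locodl} L.~Condat, A.~Maranjyan, P.~Richt\'arik. LoCoDL: Communication-efficient distributed learning with local training and compression. ICLR, 2025.
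\bibitem{bicolor} L.~Condat, A.~Maranjyan, P.~Richt\'arik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.
\bibitem{drori} Y.~Drori, M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 2014.
\bibitem{dwork} C.~Dwork, M.~Naor, T.~Pitassi, G.~Rothblum. Differential privacy under continual observation. STOC, 2010.
\bibitem{feti} C.~Farhat, F.-X.~Roux. A method of finite element tearing and interconnecting and its parallel solution algorithm. \emph{Int. J. Numer. Methods Eng.}, 1991.
\bibitem{fenwick} P.~Fenwick. A new data structure for cumulative frequency tables. \emph{Softw. Pract. Exp.}, 1994.
\bibitem{he} Y.~He, X.~Huang, K.~Yuan. Unbiased compression saves communication in distributed optimization: When and how much? NeurIPS, 2023.
\bibitem{adiana} Z.~Li, D.~Kovalev, X.~Qian, P.~Richt\'arik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.
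\bibitem{proxskip} K.~Mishchenko, G.~Malinovsky, S.~Stich, P.~Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
\bibitem{neststich} Y.~Nesterov, S.~Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. \emph{SIAM J. Optim.}, 2017.
\bibitem{omiya} G.~Omiya, P.-L.~Poirion, A.~Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
\bibitem{safaryan} M.~Safaryan, F.~Hanzely, P.~Richt\'arik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. arXiv:2102.07245, 2021.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
\bibitem{twodir} A.~Tyurin, P.~Richt\'arik. 2Direction: Theoretically faster distributed training with bidirectional communication compression. NeurIPS, 2023.
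\bibitem{core} P.~Yue, H.~Zhao, C.~Fang, D.~He, L.~Wang, Z.~Lin, S.-C.~Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th1}}\label{appA}

The function $\Gamma$ is convex in each argument. Since $F$ is $\mu$-strongly convex and $\Phi$ is $\frac1L$-strongly convex,
\begin{equation}
\Gamma(\bx,\bh)\geq\frac\mu2\sqn{\bx-\nabla\Phi(\bh)},\qquad\Gamma(\bx,\bh)\geq\frac1{2L}\sqn{\bh-\nabla F(\bx)}.\label{eqsc}
\end{equation}
The first inequality implies, for all $\bx,\bx',\bh$,
\begin{equation}
\sqn{\bx-\bx'}\leq\frac4\mu\big(\Gamma(\bx,\bh)+\Gamma(\bx',\bh)\big).\label{eqtwo}
\end{equation}
Taking $\bx'=\bx^\star$ proves the last claim of the theorem.

For $\rho\geq0$, we define
\begin{equation}
\Phi_\rho(\bh)\eqdef\sup_{\bx\in\mathcal{X}}\Big(\langle\bh,\bx\rangle-F(\bx)-\frac\rho2\sqn{W\bx}\Big),\label{eqphirho}
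\end{equation}
so that $\Phi_\rho\leq\Phi_0=\Phi$. We need a single property of the exchange, which is proved in Section~\ref{secnoise}.

\begin{lemma}[effect of one exchange]\label{lemnoise}
Fix $\by,\bh\in\mathcal{X}$, $\beta\in\mathbb{R}$ and a level $k$. Let $\be\eqdef\algn{Exchange}(\by;m_k,s_k,N_k)-W\by$. Then both
\begin{equation*}
\E\,\Phi_{\rho_k}(\bh+\beta\be)-\Phi_{\rho_k}(\bh)\qquad\text{and}\qquad\E\,\Phi(\bh+\beta P\be)-\Phi(\bh)
\end{equation*}
are at most $\frac{21\beta^2}{B\rho_k}\sqn{W\by}$.
\end{lemma}

\subsection{Contraction over One Epoch}

We condition on $\bh^0$. It satisfies $P\bh^0=0$, by the initialization and step 11. All variables have finite second moments, by induction, because $\nabla\Phi$ is Lipschitz and $\|\bx^t-\nabla\Phi(\bh^t)\|^2\leq2\delta/\mu$. We write
\begin{equation*}
\hx^\tau\eqdef\frac1{|J_\tau|}\sum_{t\in J_\tau}\bx^t\quad(0\leq\tau<R),\qquad
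\be^\tau\eqdef\bz^\tau-W\by^\tau,\quad\beta_\tau\eqdef\frac{2^{k(\tau)}\gamma_{k(\tau)}}\theta\quad(1\leq\tau<R).
\end{equation*}

\paragraph{Step 1: the energy balance.} Every sequence $\phi_0,\ldots,\phi_R$ satisfies
\begin{equation}
\sum_{t=1}^R\Big(a_t(\phi_t-\phi_{t-1})+\sum_{\tau<t}w_{\tau,t}(\phi_t-\phi_\tau)\Big)=\phi_R-\phi_0.\label{eqflow}
\end{equation}
Indeed, after expanding all differences into consecutive increments, each increment has coefficient one, by the definition of $a_t$. Step 6 of the algorithm reads
\begin{equation}
a_t(\bh^t-\bh^{t-1})+\sum_{\tau<t}w_{\tau,t}(\bh^t-\bh^\tau)=\bv^t.\label{eqstep}
\end{equation}
For $\tau<t$, definition \eqref{eqgap} gives
\begin{equation*}
\Phi(\bh^t)-\Phi(\bh^\tau)=\langle\bh^t-\bh^\tau,\bx^t\rangle+\Gamma(\bx^t,\bh^t)-\Gamma(\bx^t,\bh^\tau).
\end{equation*}
We insert this into \eqref{eqflow} with $\phi_t=\Phi(\bh^t)$. Using \eqref{eqstep}, $\Gamma(\bx^t,\bh^t)\leq\delta$, $\frac12\leq a_t\leq b_t\leq1$, and Jensen's inequality on each $J_\tau$, we obtain
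\begin{equation}
\Phi(\bh^R)-\Phi(\bh^0)\leq\sum_{t=1}^R\langle\bv^t,\bx^t\rangle+R\delta-\frac12\sum_{t=1}^R\Gamma(\bx^t,\bh^{t-1})-\sum_{\tau=0}^{R-1}\theta_\tau\Gamma(\hx^\tau,\bh^\tau).\label{eqen}
\end{equation}
By the definition of $\bv^t$,
\begin{equation}
\sum_{t=1}^R\langle\bv^t,\bx^t\rangle=M-\theta\sum_{\tau=1}^{R-1}\beta_\tau\langle\be^\tau,\hx^\tau\rangle,\qquad
M\eqdef-\sum_{\tau=1}^{R-1}\gamma_{k(\tau)}\big\langle W\by^\tau,2^{k(\tau)}W\hx^\tau\big\rangle.\label{eqM}
\end{equation}

\paragraph{Step 2: the noiseless term.} For $0\leq k\leq K$, partition $[R]$ into consecutive blocks $I$ of length $2^k$, and let $V_k\eqdef\sum_I\sqn{W\sum_{t\in I}\bx^t}$. For $k<K$, these blocks are the $I_\tau$ and $J_\tau$ with $k(\tau)=k$, and the blocks of length $2^{k+1}$ are their unions $I_\tau\cup J_\tau$. Therefore,
\begin{equation*}
M=\frac12\sum_{k=0}^{K-1}\gamma_k(V_k-V_{k+1})=\frac{5\gamma}2V_0-\frac{3\gamma}2V_1-\frac\gamma{2K}\sum_{k=1}^{K-1}V_k-\frac\gamma2\Big(1+\frac1K\Big)V_K.
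\end{equation*}
The parallelogram law and \eqref{eqtwo}, applied with $\bh=\bh^{t-1}$, give
\begin{equation*}
2V_0-V_1=\sum_{t\text{ even}}\sqn{W(\bx^t-\bx^{t-1})}\leq\frac4\mu\sum_{t\text{ even}}\big(\Gamma(\bx^t,\bh^{t-1})+\delta\big).
\end{equation*}
We have $\frac{5\gamma}2V_0-\frac{3\gamma}2V_1=\frac{3\gamma}2(2V_0-V_1)-\frac\gamma2V_0$ and $\frac{3\gamma}2\cdot\frac4\mu=\frac12$. Hence
\begin{equation}
M\leq\frac12\sum_{t=1}^R\Gamma(\bx^t,\bh^{t-1})+\frac{R\delta}4-\frac\gamma{2K}\sum_{k=0}^{K-1}V_k-\frac\gamma2V_K.\label{eqM2}
\end{equation}
By the choice of $\theta$, $\rho_k$ and $R$,
\begin{align*}
\frac\gamma{2K}\sum_{k=0}^{K-1}V_k&=\theta\sum_{\tau=1}^{R-1}\Big(2\gamma\sqn{W\by^\tau}+\frac{\rho_{k(\tau)}}2\sqn{W\hx^\tau}\Big),\\
\frac\gamma2V_K&=\frac{\mu R^2}{24}\sqn{W\hx^0}\geq\frac L4\sqn{W\hx^0}.
\end{align*}
Combining these with \eqref{eqen}, \eqref{eqM} and \eqref{eqM2} yields
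\begin{equation}
\Phi(\bh^R)-\Phi(\bh^0)\leq\frac54R\delta-\frac14\Big(\Gamma(\hx^0,\bh^0)+L\sqn{W\hx^0}\Big)+\theta\sum_{\tau=1}^{R-1}\Big(C_\tau-2\gamma\sqn{W\by^\tau}\Big),\label{eqen2}
\end{equation}
where
\begin{equation*}
C_\tau\eqdef-\beta_\tau\langle\be^\tau,\hx^\tau\rangle-\Gamma(\hx^\tau,\bh^\tau)-\frac{\rho_{k(\tau)}}2\sqn{W\hx^\tau}.
\end{equation*}

\paragraph{Step 3: the noise.} Fix $\tau\geq1$ and write $k=k(\tau)$. The vector $\hx^\tau$ depends on $\be^\tau$, but we can eliminate it. By \eqref{eqgap}, \eqref{eqphirho} and $\Phi_{\rho_k}\leq\Phi$,
\begin{equation*}
C_\tau\leq\Phi_{\rho_k}(\bh^\tau-\beta_\tau\be^\tau)-\Phi(\bh^\tau)\leq\Phi_{\rho_k}(\bh^\tau-\beta_\tau\be^\tau)-\Phi_{\rho_k}(\bh^\tau).
\end{equation*}
Since $\gamma_k\leq5\gamma$, we have $\beta_\tau\leq20K2^k\gamma$, and thus
\begin{equation}
\frac{21\beta_\tau^2}{B\rho_k}\leq\frac{21\cdot400K^2\,4^k\gamma^2}{2100K^2\,4^{k+1}\gamma}=\gamma.\label{eqconst}
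\end{equation}
Both $\bh^\tau$ and $\by^\tau$ are determined before the exchange at time $\tau$. Lemma~\ref{lemnoise}, applied conditionally, gives
\begin{equation}
\E\,C_\tau\leq\gamma\,\E\sqn{W\by^\tau}.\label{eqC}
\end{equation}

\paragraph{Step 4: the progress.} Let $\bh^\star\eqdef\nabla F(\bx^\star)$, so that $P\bh^\star=0$. If $P\bh=0$, then $\langle\bh,\bx^\star\rangle=0$ and
\begin{equation}
\Psi(\bh)=F(\bx^\star)+\Phi(\bh).\label{eqpsi}
\end{equation}
Convexity gives $F(\bx)\geq F(\bx^\star)+\langle\bh^\star,\bx\rangle$ for every $\bx$. Hence, by Young's inequality and the second part of \eqref{eqsc},
\begin{align*}
\Gamma(\bx,\bh^0)&\geq\Psi(\bh^0)-\langle\bh^0-\bh^\star,W\bx\rangle\\
&\geq\Psi(\bh^0)-\frac1{4L}\sqn{\bh^0-\bh^\star}-L\sqn{W\bx}\geq\frac12\Psi(\bh^0)-L\sqn{W\bx}.
\end{align*}
We use this with $\bx=\hx^0$ in \eqref{eqen2}, together with \eqref{eqC}. Writing $Y\eqdef\sum_{\tau=1}^{R-1}\E\sqn{W\by^\tau}$, we get
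\begin{equation}
\E\,\Phi(\bh^R)-\Phi(\bh^0)\leq\frac54R\delta-\frac18\Psi(\bh^0)-\theta\gamma Y.\label{eqen3}
\end{equation}

\paragraph{Step 5: restoring the zero sum.} By \eqref{eqflow} and \eqref{eqstep}, $\bh^R-\bh^0=\sum_t\bv^t=-\theta\sum_\tau\beta_\tau\bz^\tau$. Since $P\bh^0=0$ and $PW=0$,
\begin{equation*}
\bh^0-P\bh^R=\bh^0+\theta\sum_{\tau=1}^{R-1}\beta_\tau P\be^\tau.
\end{equation*}
We add the terms of this sum in chronological order. Each partial sum is determined before the next exchange, so the second bound of Lemma~\ref{lemnoise} and \eqref{eqconst} give
\begin{equation}
\E\,\Phi(\bh^0-P\bh^R)-\Phi(\bh^0)\leq\theta^2\gamma Y.\label{eqen4}
\end{equation}
The next epoch starts at $\bh^+\eqdef\frac12\bh^R+\frac12(\bh^0-P\bh^R)$, and $P\bh^+=0$. We average \eqref{eqen3} and \eqref{eqen4}, and use the convexity of $\Phi$, $\theta\leq1$ and \eqref{eqpsi}:
\begin{equation*}
\E\,\Psi(\bh^+)\leq\frac{15}{16}\Psi(\bh^0)+\frac58R\delta.
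\end{equation*}
Iterating over the epochs proves \eqref{eqrate}.\qed

\subsection{The Error of an Exchange}\label{secnoise}

The function $F+\frac\rho2\|W\cdot\|^2$ is strongly convex and twice continuously differentiable. So its conjugate $\Phi_\rho$ is twice continuously differentiable, and at every point its Hessian has the form
\begin{equation}
H=(A+\rho W)^{-1}\preceq A^{-1}\preceq\frac1\mu\mathrm{Id},\qquad A=\mathrm{diag}(A_1,\ldots,A_n),\label{eqH}
\end{equation}
where each $A_i$ is a Hessian of $f_i$. For $u\in\mathbb{R}^n$, let $Q_u:\Rd\to\mathcal{X}$ map $x$ to $(u_ix)_{i=1}^n$. Let $\mathbf{1}\eqdef(1,\ldots,1)$.

\begin{lemma}[trace inequalities]\label{lemtr}
Let $H$ be as in \eqref{eqH}. Then $\tr(Q_{\mathbf 1}^\top HQ_{\mathbf 1})\leq n\Lambda$. If $\rho>0$ and $\sum_iu_i=0$, then
\begin{equation*}
\tr(Q_u^\top HQ_u)\leq\frac{2D(\rho)}\rho\sqn u.
\end{equation*}
\end{lemma}

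\begin{proof}
The first trace is at most $\sum_i\tr A_i^{-1}\leq n\Lambda$. For the second, we may assume $\|u\|=1$. Let
\begin{equation*}
G_i\eqdef\rho(A_i+\rho I)^{-1},\qquad\bar G\eqdef\frac1n\sum_iG_i,\qquad Z\eqdef\frac1{\sqrt n}\sum_iu_iG_i.
\end{equation*}
Then $0\prec G_i\prec I$ and, by \eqref{eqass}, $\tr G_i\leq D(\rho)$. With $G\eqdef\mathrm{diag}(G_i)$ and $Q\eqdef Q_{\mathbf 1}/\sqrt n$, we have $P=QQ^\top$ and $Q^\top GQ=\bar G$. The Woodbury identity gives
\begin{equation*}
\rho H=(G^{-1}-QQ^\top)^{-1}=G+GQ(I-\bar G)^{-1}Q^\top G.
\end{equation*}
Therefore,
\begin{equation*}
\rho\tr(Q_u^\top HQ_u)=\sum_iu_i^2\tr G_i+\tr\big((I-\bar G)^{-1}Z^2\big).
\end{equation*}
The first term is at most $D(\rho)$. Because $\sum_iu_i=0$, we have $Z=\frac1{\sqrt n}\sum_iu_i(G_i-\bar G)$. By Cauchy--Schwarz, $\|Zx\|^2\leq\frac1n\sum_i\|(G_i-\bar G)x\|^2$ for every $x$, that is,
\begin{equation*}
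Z^2\preceq\frac1n\sum_iG_i^2-\bar G^2\preceq\bar G-\bar G^2.
\end{equation*}
Hence the second term is at most $\tr\bar G\leq D(\rho)$.
\end{proof}

We use two standard facts about a convex, twice continuously differentiable function $\psi$ on $\mathcal{X}$ with bounded Hessian.

\emph{Gaussian smoothing.} If $\zeta\sim\mathcal{N}(0,\Sigma)$, then
\begin{equation}
\E\,\psi(\zeta)-\psi(0)\leq\frac12\sup_{\bh}\tr\big(\Sigma\nabla^2\psi(\bh)\big).\label{eqheat}
\end{equation}
Indeed, by Gaussian integration by parts, the derivative of $t\mapsto\E\,\psi(\sqrt t\zeta)$ is $\frac12\E\tr\big(\Sigma\nabla^2\psi(\sqrt t\zeta)\big)$.

\emph{Decoupling} \cite{arcones}. Let $g_l,g_l'$, $l\in[m]$, be independent standard Gaussian vectors in $\Rd$, and let $\mathbf{p}_l\in\mathcal{X}$ be fixed. With $d\times d$ matrices acting on each of the $n$ components,
\begin{equation}
\E\,\psi\Big(\sum_l(g_lg_l^\top-I)\mathbf{p}_l\Big)\leq\E\,\psi\Big(2\sum_lg_lg_l'^\top\mathbf{p}_l\Big).\label{eqdec}
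\end{equation}
To see this, replace $I$ by $g_l'g_l'^\top$, which can only increase the left side, by Jensen's inequality. The vectors $\xi_l\eqdef(g_l+g_l')/\sqrt2$ and $\xi_l'\eqdef(g_l-g_l')/\sqrt2$ are independent standard Gaussians, and $g_lg_l^\top-g_l'g_l'^\top=\xi_l\xi_l'^\top+\xi_l'\xi_l^\top$. The argument of $\psi$ is then the midpoint of two vectors, each distributed as the argument on the right side of \eqref{eqdec}. Convexity gives the claim.

\begin{proof}[Proof of Lemma~\ref{lemnoise}]
We drop the index $k$. Let $\bar y$, $\bar y_\Omega$ and $\bar y_l$ be the averages of the $y_i$ over $[n]$, $\Omega$ and $\Omega_l$, and let $\Delta_l\eqdef\bar y-\bar y_l$. Then $z_i=\frac1m\sum_lg_lg_l^\top(y_i-\bar y+\Delta_l)$. So $\be=\be'+\be''+\be'''$, where
\begin{equation*}
e_i'\eqdef\frac1m\sum_l(g_lg_l^\top-I)(y_i-\bar y),\qquad
e_i''\eqdef\frac1m\sum_l(g_lg_l^\top-I)\Delta_l,\qquad
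e_i'''\eqdef\frac1m\sum_l\Delta_l.
\end{equation*}
Moreover, $P\be=\be''+\be'''$.

Let $\nu_s\eqdef\frac{n-s}{s(n-1)}$, so that $\nu_s\leq1/s$ and $\nu_n=0$. Each $\Omega_l$ is uniform among the subsets of $[n]$ of size $s$. The formulas for sampling without replacement give
\begin{equation*}
\E\Delta_l=0,\qquad n\,\E\sqn{\Delta_l}=\nu_s\sqn{W\by},\qquad n\,\E\sqn{\bar y-\bar y_\Omega}=\nu_N\sqn{W\by}.
\end{equation*}
Given $\Omega$, the $\Delta_l$ are independent with mean $\bar y-\bar y_\Omega$. Hence $\E\sqn{\be'''}\leq(\nu_N+\nu_s/m)\sqn{W\by}$. The parameters \eqref{eqpar} ensure that
\begin{equation}
\frac{\nu_s}{m\mu}\leq\frac{\nu_s\Lambda}m\leq\frac{D(\rho)}{m\rho}\leq\frac1{B\rho},\qquad\frac{\nu_N}\mu\leq\frac1{B\rho}.\label{eqnu}
\end{equation}

Let $\eta\eqdef\frac{\beta^2}{B\rho}\sqn{W\by}$. Let $\psi$ be either $\Phi_\rho(\bh+\cdot)-\Phi_\rho(\bh)$ or $\Phi(\bh+\cdot)-\Phi(\bh)$. We bound the three parts of the error separately.

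1) For the first choice of $\psi$, inequality \eqref{eqdec} gives
\begin{equation*}
\E\,\psi(3\beta\be')\leq\E\,\psi\Big(\frac{6\beta}m\sum_lQ_{u_l}g_l\Big),\qquad u_l\eqdef\big(\langle g_l',y_i-\bar y\rangle\big)_{i=1}^n.
\end{equation*}
The entries of $u_l$ sum to zero, and $\E\sqn{u_l}=\sqn{W\by}$. Given the $g_l'$, the argument of $\psi$ is a centered Gaussian with covariance $\frac{36\beta^2}{m^2}\sum_lQ_{u_l}Q_{u_l}^\top$. By \eqref{eqheat}, Lemma~\ref{lemtr} and \eqref{eqnu},
\begin{equation*}
\E\,\psi(3\beta\be')\leq36\beta^2\frac{D(\rho)}{m\rho}\sqn{W\by}\leq36\eta.
\end{equation*}

2) For either choice of $\psi$, we condition on the mask and repeat this argument with $u_l\eqdef\langle g_l',\Delta_l\rangle\mathbf{1}$. The first bound of Lemma~\ref{lemtr} gives
\begin{equation*}
\E\,\psi(3\beta\be'')\leq\frac{18\beta^2}{m^2}\sum_ln\Lambda\,\E\sqn{\Delta_l}=18\beta^2\frac{\nu_s\Lambda}m\sqn{W\by}\leq18\eta.
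\end{equation*}

3) Either choice of $\psi$ is $\frac1\mu$-smooth, and $\E\be'''=0$. Hence
\begin{equation*}
\E\,\psi(3\beta\be''')\leq\frac{9\beta^2}{2\mu}\Big(\nu_N+\frac{\nu_s}m\Big)\sqn{W\by}\leq9\eta.
\end{equation*}

For the first choice of $\psi$, convexity gives $\E\,\psi(\beta\be)\leq\frac13(36+18+9)\eta=21\eta$. For the second, since $\psi(0)=0$, it gives $\E\,\psi(\beta P\be)\leq\frac13(0+18+9)\eta\leq21\eta$.
\end{proof}

\section{Proof of Theorem~\ref{th2}}\label{appB}

By Theorem~\ref{th1}, it suffices to bound the expected cost of one epoch.

\paragraph{Cost of one exchange.} A cohort can be generated by drawing independent uniform clients until $c$ distinct ones appear, which uses at least $c$ draws. Seeing $N$ distinct clients takes $\sum_{l=0}^{N-1}\frac n{n-l}\leq N(1+\ln n)$ draws in expectation. So, for $N\geq c$, the expected number of rounds needed is at most
\begin{equation}
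1+\frac Nc(1+\ln n)\leq\frac Nc(2+\ln n).\label{eqwait}
\end{equation}
The client of rank $l$ sends $X_l\sim\mathrm{Binomial}(m,s/N)$ reals. By Jensen's inequality,
\begin{equation*}
\E\max_lX_l\leq\ln\sum_{l=1}^N\E\,e^{X_l}\leq\ln n+(e-1)\frac{sm}N.
\end{equation*}
The $X_l$ are independent of the arrivals. Thus, an exchange of level $k$ takes $\tO(N_k/c)$ rounds and has uplink cost $\tO\big((N_k+s_km_k)/c\big)$, in expectation. By \eqref{eqwait} with $N=n$, step 10 takes $\tO(n/c)$ rounds and has uplink cost $\tO(dn/c)$.

A post contributes to the downlink cost of a round only if some client has not been active since it was issued. By \eqref{eqwait} with $N=n$, this concerns $\tO(n/c)$ rounds in expectation. So DownCom is at most $\tO(n/c)$ times the total length of the posts, plus one number per round for the ranks.

\paragraph{Summation over the levels.} An epoch has $R/2^{k+1}$ exchanges of level $k$. Since $R^2\leq24\kappa$, we have $R/2^k\leq\sqrt{8L/\rho_k}$. Because $\sqrt{\rho_k}$ doubles with $k$, summing two geometric series gives, for all $a,b\geq0$,
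\begin{equation}
\sum_k\frac{\min(a,b\rho_k)}{\sqrt{\rho_k}}\leq4\sqrt{ab}.\label{eqgeo}
\end{equation}

1) We have $N_k\leq c+\min(n,3B\rho_k/\mu)$. By \eqref{eqgeo},
\begin{equation*}
\sum_k\frac R{2^k}N_k=\mathcal{O}\big(c\sqrt{\kappa}+\sqrt{Bn\kappa}\big).
\end{equation*}
Together with step 10, this gives the bound on the number of rounds.

2) Since $D(\rho_k)\geq\frac14$, we have $m_k\leq2BD(\rho_k)\leq2B\sum_j\min(1,\rho_k/\lambda_j)$. By \eqref{eqgeo}, the posts of an epoch have total length
\begin{equation*}
d+\sum_k\frac R{2^{k+1}}m_k=\mathcal{O}\Big(d+B\sum_j\sqrt{L/\lambda_j}\Big)=\mathcal{O}(B\cS).
\end{equation*}
The number of rounds is $\tO(\frac nc\cS)$, because $\cS\geq\sqrt{\kappa}$. This gives the bound on DownCom.

3) By \eqref{eqD}, $s_k\leq\min\big(n,2\rho_k\Lambda/D(\rho_k)\big)$. So, for every $r\in\{0,\ldots,d\}$,
\begin{equation*}
s_km_k\leq4B\min\big(nD(\rho_k),\rho_k\Lambda\big)\leq4B\Big(\min(nr,\rho_k\Lambda)+n\sum_{j>r}\min(1,\rho_k/\lambda_j)\Big).
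\end{equation*}
By \eqref{eqgeo} and $L\Lambda=d\bar\kappa$,
\begin{equation*}
\sum_k\frac R{2^k}s_km_k=\mathcal{O}\Big(B\sqrt{nrd\bar\kappa}+Bn\sum_{j>r}\sqrt{\kappa_j}\Big),
\end{equation*}
which is $\mathcal{O}(Bn\,\cU)$ for the best $r$. We add the sum in 1), divide by $c$, add the cost of step 10, and use $\sqrt{n\kappa}\leq n\,\cU$. This gives the bound on UpCom.\qed

\paragraph{The corollaries.} Corollary~\ref{cor1} follows from \eqref{eqcomp}. In Corollary~\ref{cor2}, we have $d\bar\kappa\leq r\kappa+\mathcal{O}(d)$, so that $\cU\leq r\sqrt{\kappa/n}+\mathcal{O}(d)$, and $\cS\leq r\sqrt{\kappa}+\mathcal{O}(d)$. In Corollary~\ref{cor3}, we have $\kappa=\Theta(d^a)$ and $(d/j)^{a/2}\leq\max(d,d^{a/2})/j$, and we sum over $j$.

\section{Proof of Proposition~\ref{prop}}\label{appC}

We write $x(j)$ for the $j$-th coordinate of $x$, with the convention $x(0)\eqdef1$. Let $\xi\in(0,1)$ solve $(1-\xi)^2=4\xi/(\kappa-1)$. Set $\varphi_j(x)\eqdef\big(x(j)-x(j+1)\big)^2$ for $0\leq j<r$, and $\varphi_r(x)\eqdef(1-\xi)x(r)^2$. For $i\in\{1,2\}$, define
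\begin{equation*}
f_i(x)\eqdef\frac\mu2\sum_{j=1}^rx(j)^2+\frac L2\sum_{j=r+1}^dx(j)^2+\frac{L-\mu}4\sum_{\substack{0\leq j\leq r\\ j\equiv i\ (\mathrm{mod}\ 2)}}\varphi_j(x).
\end{equation*}
The terms $\varphi_j$ of one client involve disjoint coordinates. So \eqref{eqass} holds with $\lambda_j=\mu$ for $j\leq r$ and $\lambda_j=L$ for $j>r$. The optimality conditions are satisfied by $x^\star(j)=\xi^j$ for $j\leq r$ and $x^\star(j)=0$ for $j>r$. Since $r(1-\xi)\leq2r/\sqrt{\kappa-1}\leq\frac12$, the first $r$ coordinates of $x^\star$ lie in $[\frac12,1]$.

\paragraph{Lower bound.} At any time, let $p$ be the largest index at which a nonzero entry has been uploaded, with $p=0$ initially. Coordinates beyond $r$ always remain zero, and the vectors of the server are supported in $[p]$. The operations of the client that owns $\varphi_p$ preserve support in $[p+1]$, and those of the other client preserve support in $[p]$. By induction, the vectors of the two clients have these supports.

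Hence, $p$ increases by at most one in a round, and only if the owner of $\varphi_p$ uploads coordinate $p+1$. Given the past, this has probability $k/d$, where $k$ is the size of its coordinate set. Summing over the rounds, the final value of $p$ satisfies $\E p\leq\mathrm{UpCom}/d$.

If $p\leq r/2$, then $\|\hat x-x^\star\|^2\geq r/8\geq\frac18\|x^\star\|^2$. The required accuracy therefore forces $\mathrm{Prob}(p>r/2)\geq\frac12$. Thus, $\E p\geq r/4$ and $\mathrm{UpCom}\geq rd/4$.

\paragraph{Upper bound.} We start \algn{SKALD} at $\bh^{(0)}\eqdef W\nabla F(0)$, which costs one uncompressed round. The function $\Psi$ is $\frac1\mu$-smooth with minimum value zero at $\bh^\star=W\nabla F(\bx^\star)$, so
\begin{equation*}
\Psi(\bh^{(0)})\leq\frac1{2\mu}\|\bh^{(0)}-\bh^\star\|^2\leq\frac{L^2}{2\mu}\sqn{\bx^\star}.
\end{equation*}
By Theorem~\ref{th1} with $\delta$ small enough, $\mathcal{O}(\log\kappa)$ epochs give the required accuracy. Since $\cS\leq d+r\sqrt{\kappa}\leq d+\kappa$, Theorem~\ref{th2} gives $\mathrm{TotalCom}=\tO(d+\kappa)$.\qed

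\end{document}
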